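# The Worst-Case Sample Size for a Finite Class Under a Metric Entropy Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Dudley, Kulkarni, Richardson, and Zeitouni showed that a uniform bound $\phi$ on covering numbers does not ensure PAC learnability under a class of distributions. We determine, for every $\phi\ge2$, how bad an example with $K$ concepts can be. For fixed accuracy $\epsilon$ and fixed confidence, the worst-case sample size is $(1+o(1))L^*(K)/\epsilon+O(1)$ as $K\to\infty$. Here $L^*(K)$ counts the iterations of $x\mapsto\int_0^{1/2}\min\{x,\phi(t)\}\,dt$ needed to bring $K$ down to 1. For domains of $M$ points, randomized rules, and fixed $\epsilon<1/2$, we determine the worst case within a logarithmic factor. It is $M^{1/3+o(1)}$ for the bound $\phi(t)=2^{1/t}$ of the original counterexample.**

*Index Terms*—**PAC learning, sample complexity, metric entropy, unknown distribution, chaining.**

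## I. Introduction

Let $\mathscr C$ be a class of measurable subsets (concepts) of a space $\mathscr X$, and let $\mathscr P$ be a class of probability measures on $\mathscr X$. Put $d_P(c,c')=P(c\triangle c')$. A learning rule, which may be randomized, receives $(X_i,I_c(X_i))$, $i\le n$, where the $X_i$ are independent with law $P$. It returns a concept $h\in\mathscr C$. An *improper* rule may return any measurable set. The *sample size* of $(\mathscr C,\mathscr P)$ is the least $n\ge1$ for which some learning rule is probably approximately correct (PAC) [1], that is,

$$\Pr\{d_P(c,h)>\epsilon\}<\delta\qquad\text{for all }c\in\mathscr C,\ P\in\mathscr P.$$

Let $N(t,\mathscr C,P)$ be the least number of open $d_P$-balls of radius $t$, with arbitrary measurable centers, that cover $\mathscr C$. Throughout, $\phi:(0,1]\to[2,\infty)$ is an arbitrary nonincreasing function. We say that $(\mathscr C,\mathscr P)$ *obeys* $\phi$ if

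$$N(t,\mathscr C,P)\le\phi(t)\qquad\text{for all }t\in(0,1],\ P\in\mathscr P.\tag{1}$$

When $P$ is known, Benedek and Itai [2] bounded the sample size in terms of $\phi,\epsilon,\delta$ alone. They conjectured that (1) also gives learnability when $P$ is unknown. Dudley, Kulkarni, Richardson, and Zeitouni [3] disproved this with $\phi(t)=2^{1/t}$, by permuting the coordinates of a product measure on $\{0,1\}^\infty$. Further hypotheses under which (1) does suffice are given in [4], [5].

A finite class is always learnable, since about $\epsilon^{-1}\log(K/\delta)$ samples suffice for $K$ concepts [6]. The strength of a counterexample can thus be measured by how fast its sample size grows with $K$. Darnstädt, Simon, and Szörényi [7] showed that the cost of not knowing $P$ is unbounded for the coordinates of $\{0,1\}^K$. The best quantitative result we know of is due to Golovnev, Pál, and Szörényi [8]. They proved a lower bound of $\log K/(3\log(1/p))$, at fixed small $\epsilon$ and $\delta$, for one fair coordinate hidden among independent coordinates of mean $p$. Their example obeys $\phi$ only if $\phi(p/2)\ge K$. It gives the order $\log K/\log\log K$ for $\phi(t)=2^{1/t}$, but only a constant for polynomial $\phi$.

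In this note we find the exact growth. Let $n_\phi(K)$ be the largest sample size of a pair that obeys $\phi$ and has $|\mathscr C|\le K$. Writing $f^{\circ j}$ for the $j$th iterate of $f$, define

$$L(x)=\int_0^{1/2}\min\{x,\phi(t)\}\,dt,\qquad L^*(x)=\min\{j\ge0:L^{\circ j}(x)\le1\}.$$

We prove that, for fixed $\phi$ and fixed $\epsilon,\delta\in(0,1)$,

$$n_\phi(K)=(1+o(1))\,\frac{L^*(K)}{\epsilon}+O(1),\qquad K\to\infty.\tag{2}$$

Every rule that returns a concept consistent with the data attains this bound. For $\epsilon<1/2$, improper rules do no better. Some cases follow, with $A\ge2$ and with $\log^*$ the iterated logarithm.

| $\phi(t)$ | order of $L(x)$ | $L^*(K)$ is asymptotic to |
|---|---|---|
| $A/t$ | $\log x$ | $\log^*K$ |
| $A/t^d$, $d>1$ | $x^{1-1/d}$ | $\log\log K\big/\log\frac d{d-1}$ |
| $2^{1/t^\alpha}$, $\alpha>0$ | $x/(\log x)^{1/\alpha}$ | $\alpha\log K/\log\log K$ |

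These examples live on domains of $2^K$ points, so we also ask how small the domain can be. Let $\nu_\phi(M)$ be the largest sample size of a pair that obeys $\phi$ and has $|\mathscr X|=M$. For fixed $\epsilon<1/2$ and $\delta$, Section IV determines $\nu_\phi(M)$ within a factor $O(\log M)$. For $\phi(t)=2^{1/t^\alpha}$ it is $M^{\alpha/(\alpha+2)+o(1)}$. Here a consistent rule can be far from optimal.

The closest work in method is that of Blanchard, Cohen, and Kontorovich [9]. They use chaining and tree-indexed Bernoulli variables to relate uniform convergence under a single measure to the untruncated integral of the covering numbers. Chaining is classical [10], and hiding the target by a random permutation is the idea of [3]. Section IV borrows posterior sampling from [11], the use of the minimax theorem from [12], and enumeration followed by validation from [13].

We use two groups of elementary facts. First, $L$ is concave and nondecreasing, $0\le L(x)\le x/2$, and $L(x)/x\to0$ by dominated convergence. Hence

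$$L(Ax)\le AL(x)\quad(A\ge1),\qquad L^*(x)=o(\log x).\tag{3}$$

Second, let $\bar B$ be the average of $s$ Bernoulli variables of mean $\mu$, independent or drawn without replacement. Hoeffding's inequalities [14] bound each of $\Pr\{\bar B-\mu\ge u\}$ and $\Pr\{\mu-\bar B\ge u\}$ by $e^{-2su^2}$. They also give $\Pr\{\bar B\ge u\}\le(e\mu/u)^{su}$ for $u>\mu$. The largest absolute deviation of $k$ such averages has mean at most $\sqrt{\log(2k)/(2s)}$.

## II. A Hard Class of $K$ Concepts

The lower bound in (2) is trivial if $L^*$ is bounded, so suppose it is not. Then $\phi$ is unbounded. Fix $\gamma,p\in(0,1)$, let $K$ be large, and put

$$m=\lfloor(1-\gamma)L^*(K)\rfloor,\qquad T=\lceil\sqrt m\,\rceil.$$

We shall build a forest of rare events that can imitate any labeling with at most $m$ ones.

Let $x_m=K/(T+1)$, $x_{j-1}=L(x_j)/64$ for $1\le j\le m$, and $K_j=\lfloor x_j\rfloor$. By (3), $x_0\ge64^{-m}L^{\circ m}(K)/(T+1)$. Since $L^*(L^{\circ m}(K))\ge\gamma L^*(K)$, the second part of (3) gives

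$$m=o(\log K_0).\tag{4}$$

For $k\ge1$, let $a_k>0$ be the length of $\{t\in(0,1/2):\phi(t)\ge k\}$. Let $q_k$ be the largest integer power of 2 not exceeding $a_k/8$. These numbers decrease to zero, and $\sum_{k\le x}a_k\ge L(x)-1/2$. Consider the integer intervals $I_0=[1,K_0]$ and $I_j=(K_{j-1},K_j]$. Since $a_k\le1/2$,

$$\sum_{k\in I_j}q_k\ge\frac{64x_{j-1}-1/2-K_{j-1}/2}{16}\ge2K_{j-1},\qquad1\le j\le m.\tag{5}$$

Divide $\{1,\dots,m\}$ into *blocks* as follows. If $q_k$ is not constant on $I_j$, then $\{j\}$ is a block. The other blocks are the maximal runs of consecutive $j$ on whose intervals $q_k$ takes one common value. Every block $\{j-r+1,\dots,j\}$ satisfies

$$\sum_{k\in I_j}q_k^r\ge2K_{j-r}.\tag{6}$$

For $r=1$ this is (5). For a run with common value $q$, it follows by applying $qK_i\ge q|I_i|\ge2K_{i-1}$ along the run.

The roots of the forest are the elements of $I_0$. Each block $\{j-r+1,\dots,j\}$ in turn supplies one generation, taken from $I_j$. Every node of the preceding generation receives its own children, chosen so that

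$$1\le\sum_{\text{children }v}q_v^r<2.\tag{7}$$

There are at most $K_{j-r}$ parents, so (6) allows this to be done greedily. Let $V\subset[1,K_m]$ be the set of nodes used.

The indices at which $q_k$ takes a given value form an interval. The $I_j$, $j\ge1$, contained in this interval belong to one block, and at most two others meet it. Thus each value occurs in at most three generations below the roots. On any path from a root, therefore,

$$\sum_{\text{nonroot }v\ge k}q_v\le6q_k<a_k.\tag{8}$$

For the nonroot nodes, let $\xi_v$ be independent Bernoulli variables with means $q_v$. Let $U_v$ be the maximum of these variables along the path to $v$, with $U_v=0$ at the roots. Let $U_*$ be a further independent Bernoulli variable with mean $p$. For a map $\sigma:\{1,\dots,K\}\to V\cup\{*\}$, let $P_\sigma$ be the law of $(U_{\sigma(1)},\dots,U_{\sigma(K)})$ on $\mathscr X=\{0,1\}^K$. Take

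$$\mathscr P=\{P_\sigma:\sigma\text{ is onto}\},\qquad\mathscr C=\big\{\{x:x^i=1\}:i\le K\big\}.$$

This pair obeys $\phi$. Given $t$, let $k=\lfloor\phi(t)\rfloor+1\ge3$, so that $a_k\le t$. Use as centers coordinates carrying $U_*$ and the variables $U_v$ with $v<k$. Since $U_1=U_2=0$, at most $k-1\le\phi(t)$ centers are needed. By (8), every $U_v$ differs from one of them with probability less than $t$.

*Theorem 1:* Let $0<\epsilon<p$ and $n\le(1-\gamma)m/p$. For every learning rule using $n$ samples, there are $P\in\mathscr P$ and $c\in\mathscr C$ with

$$\Pr\{d_P(c,h)>\epsilon\}\ge1-o(1)\qquad(K\to\infty),$$

where the $o(1)$ does not depend on the rule. If $p\le1/2$, this also holds for improper rules.

*Proof:* Let $\mu_v$, $v\in V$, be independent and uniform on $\{1,\dots,T\}$. Form a list containing each $v$ exactly $\mu_v$ times and $*$ once. Its length is at most $TK_m+1\le K$. Pad it to length $K$ with copies of the root 1, and let $\sigma$ be a uniformly random arrangement of the list. The target $c$ is the coordinate carrying $*$.

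Generate $n'=n+T$ examples from independent copies of all the variables $U$. The label vector $Y\in\{0,1\}^{n'}$ then consists of the copies of $U_*$. The first $n$ examples go to the rule, and the last $T$ serve as test points. Define a *null experiment* in the same way, except that $*$ is omitted before padding. In the null experiment, $Y$ is independent of the sample points. We show that the labeled examples have nearly the same law in the two experiments.

Call the $n'$ copies of $U_v$ the *column* of $v$. By Chebyshev's inequality, $Y$ has at most $m$ ones with probability $1-o(1)$. Fix such a $Y$. Distribute the positions of its ones among the generations, giving at most $r$ positions to a generation whose block has length $r$. Call a nonroot node $v$ *right* if the copies of $\xi_v$ equal 1 exactly at the positions given to its generation.

If $\bar q$ is the largest $q_v$ in that generation, then $v$ is right with probability at least $q_v^re^{-2n'\bar q}$. By (7), a given parent has a right child with probability at least

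$$1-\exp(-e^{-2n'\bar q})\ge\tfrac12e^{-2n'\bar q}.$$

As in (8), the values $\bar q$ sum to at most $6q_1<1/2$. So, with probability at least $2^{-m}e^{-n'}$, a given root has a path of right nodes through all generations. The last node of this path has column $Y$. Different roots are independent and $n'=O(m)$. By (4), some nonroot node has column $Y$ with probability $1-o(1)$.

Condition on $Y$ and on the columns of all nodes, and suppose that $v$ is such a node. In either experiment the matrix of sample points is a uniformly random arrangement of a multiset of columns. The multiset in the true experiment is the one that the null experiment would produce with $\mu_v$ replaced by $\mu_v+1$. The laws of $\mu_v$ and $\mu_v+1$ are at total variation distance $1/T$. Hence the two laws of the $n'$ labeled examples are at distance $o(1)$.

In the null experiment, given $\sigma$ and $h$, the errors on the test points are independent, each with probability

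$$p(1-P_\sigma(h))+(1-p)P_\sigma(h).$$

If $p\le1/2$, this is at least $p$ for every $h$. If $h\in\mathscr C$, it is at least $p-o(1)$, since $P_\sigma(h)\le6q_{K_0}\to0$. In either case the fraction of test errors exceeds $(p+\epsilon)/2$ with probability $1-o(1)$. The same must hold in the true experiment. There, given $\sigma$ and $h$, this fraction is an average of $T$ independent variables of mean $d_{P_\sigma}(c,h)$. It follows that $\Pr\{d_{P_\sigma}(c,h)\le\epsilon\}=o(1)$ on average over $\sigma$, and so for some $\sigma$. □

Letting $\gamma\downarrow0$ and $p\downarrow\epsilon$ gives the lower bound in (2).

## III. A Matching Upper Bound

We now show that the example cannot be improved. Let $\hat P_n$ be the empirical measure of $X_1,\dots,X_n$.

*Theorem 2:* For every $\gamma\in(0,1)$ there is an $n_1=n_1(\phi,\gamma)$ with the following property. If $(\mathscr D,\{P\})$ obeys $\phi$, $|\mathscr D|\le K$, and $n\ge n_1$, then with probability at least $1-\gamma$,

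$$\max_{c\in\mathscr D}|\hat P_n(c)-P(c)|\le\frac{L^*(K)}n+\gamma.$$

*Proof:* We may identify concepts at distance zero. Below, $w$ ranges over $1,\frac12,\frac14,\dots$. Let $\mathscr D_2$ consist of one concept, the root. Let $\mathscr D_w\supset\mathscr D_{2w}$ be a maximal subset of $\mathscr D$ with pairwise distances greater than $w/2$. Then $|\mathscr D_w|\le\phi(w/4)$.

Give each $v\in\mathscr D_w\setminus\mathscr D_{2w}$ the *weight* $w$ and a parent in $\mathscr D_{2w}$ within distance $w$. Give the root weight 2. Let $E_v$ be the symmetric difference of $v$ and its parent, so that $P(E_v)\le w$. Weights strictly decrease along each path from the root.

Fix an integer $r\ge8/\gamma$ and a dyadic $w_0\le1/r$ with $\sum_{w\le w_0}w^{1/r}\le1/64$. Let $\pi c$ be the last node of weight greater than $w_0$ on the path to $c$. Then $d_P(c,\pi c)\le2/r$, and $\pi$ takes at most $\phi(w_0/2)$ values. We shall prove that, for $n$ large in terms of $r$, with probability at least $1-(n+2)4^{-n}$,

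$$\#\{i:X_i\in c\triangle\pi c\}\le L^*(K)+3n/r\qquad\text{for all }c\in\mathscr D.\tag{9}$$

This suffices. Indeed, $|\hat P_n-P|\le1/r$ at every value of $\pi$, except with probability at most $2\phi(w_0/2)e^{-2n/r^2}$, and the three errors add up to $L^*(K)/n+6/r$.

Put $\Lambda(x)=\int_0^{w_0}\min\{x,\phi(t)\}\,dt$. This function is concave and nondecreasing, satisfies the first part of (3), and is at most $\min\{L(x),w_0x\}$. Integration over $(w/8,w/4)$ and over $(0,w/4)$ gives, respectively,

$$\sum_{w\le w_0}w\min\{x,|\mathscr D_w|\}\le8\Lambda(x),\tag{10}$$

$$4\Lambda(x)\ge wx\qquad\text{if }w\le w_0,\ x\le|\mathscr D_w|.\tag{11}$$

Take $n$ large enough that $n^{-r}\le w_0$. Call a node or weight *deep* if $w<n^{-r}$, and *shallow* if $n^{-r}\le w\le w_0$. A node counts as one of its own ancestors.

We first count chains of deep nodes. By (10), the deep ancestors of any $x$ nodes have total weight at most

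$$g(x)=\min\{8\Lambda(x),2n^{-r}x\}.$$

For $S\subset\{1,\dots,n\}$, put $V_0(S)=\mathscr D$. Let $V_u(S)$ consist of the deep nodes $v$ for which there is an $i\in S$ such that $X_i\in E_v$ and $v$ is an ancestor of a member of $V_{u-1}(S\setminus\{i\})$. The last set is independent of $X_i$, so

$$\mathbb E|V_u(S)|\le\sum_{i\in S}\mathbb E\,g(|V_{u-1}(S\setminus\{i\})|).$$

Let $G=ng$. Since $g$ is concave and nondecreasing, Jensen's inequality and induction yield

$$\mathbb E|V_u(S)|\le G^{\circ u}(K).\tag{12}$$

Using the first term in $g$ for $r-1$ steps and the second for one step, we also have

$$G^{\circ r}(x)\le2n^{1-r}(8n)^{r-1}\Lambda^{\circ(r-1)}(x)\le8^r\Lambda^{\circ(r-1)}(x).\tag{13}$$

We turn to the shallow nodes. An *assignment* is a map $a$ from a set $J\subset\{1,\dots,n\}$ to the shallow weights. Put $W(a)=\prod_{i\in J}a(i)$. By the choice of $w_0$,

$$\sum_aW(a)^{1/r}\le\Big(1+\sum_{w\le w_0}w^{1/r}\Big)^n\le2^n.$$

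A node *fits* $a$ if, for each $i\in J$, it has an ancestor $v$ of weight $a(i)$ with $X_i\in E_v$. A given node fits $a$ with probability at most $W(a)$. Consider the following statements.

(i) If $J\ne\varnothing$, $w=\min a$, and a member of $\mathscr D_w$ fits $a$, then $|\mathscr D_w|\,W(a)^{1-1/r}>8^{-n}$.

(ii) If $0\le u\le n$ and a member of $V_u(J^c)$ fits $a$, then $G^{\circ u}(K)\,W(a)^{1-1/r}>8^{-n}$.

For fixed $a$ and $u$, a union bound shows that each statement fails with probability at most $8^{-n}W(a)^{1/r}$. For (ii) this uses (12) and the independence of $V_u(J^c)$ from $(X_i)_{i\in J}$. Hence both statements hold for all $a$ and $u$ with probability at least $1-(n+2)4^{-n}$. Assume that they do.

Fix $c$. Attach each $i$ counted in (9) to one ancestor $v$ of $c$ that has weight at most $w_0$ and satisfies $X_i\in E_v$. The indices attached to shallow nodes define an assignment $a$. If $m_w$ of them have weight $w$, put

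$$k_w=\lfloor(1-1/r)m_w\rfloor,\qquad k=\sum_wk_w,\qquad z_w=8^{-n}\prod_{w\le w'\le w_0}(w')^{-k_{w'}}.$$

Let $z$ be the value of $z_w$ at the smallest shallow weight. If $k_w\ge1$, apply (i) to the part of $a$ with values at least $w$. This gives $z_w\le|\mathscr D_w|$, so (11) yields $(4\Lambda)^{\circ k_w}(z_w)\ge z_{2w}$. The last inequality is trivial if $k_w=0$. Composing over $w$, we obtain

$$(4\Lambda)^{\circ k}(z)\ge8^{-n}.$$

Discard fewer than $r$ of the indices attached to deep nodes, so that the number $u$ remaining is a multiple of $r$. Reading them from the bottom of the path upward exhibits a member of $V_u(J^c)$ that fits $a$. (If $u=0$, take $c$ itself.) By (ii), $z\le G^{\circ u}(K)$. Put $j=k+(1-1/r)u$. Using (13), the inequality $\Lambda(Ax)\le A\Lambda(x)$ for $A\ge1$, and $k+u\le n$, we get

$$8^{-n}\le4^k8^u\Lambda^{\circ j}(K)\le8^n\Lambda^{\circ j}(K).$$

On the other hand, $\Lambda^{\circ(L^*(K)+i)}(K)\le w_0^i\le64^{-ri}$ for $i\ge0$. Therefore $j\le L^*(K)+n/r$. There are at most $1+r\log_2n$ shallow weights, so the count in (9) is at most $j+n/r+(1+r\log_2n)+r$. This proves (9) for large $n$. □

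For a target $c$, apply Theorem 2 to $\{c\triangle h:h\in\mathscr C\}$, which has the same covering numbers as $\mathscr C$. If $\gamma<\min\{\epsilon,\delta\}$, every consistent rule is PAC once $n\ge\max\{n_1,L^*(K)/(\epsilon-\gamma)\}$. This completes the proof of (2).

## IV. Domains of $M$ Points

Now let $|\mathscr X|=M$, with no restriction on the number of concepts. Define

$$H=H_\phi(M)=\sup_{0<t\le1}\min\{Mt^2,\log\phi(t)\},$$

so that $\log2\le H\le M$. For $\phi(t)=2^{1/t^\alpha}$, $H$ is of order $M^{\alpha/(\alpha+2)}$.

*Theorem 3:* Let $0<\epsilon<1/2$ and $0<\delta<1$. There are positive constants $C_1,C_2$, depending only on $\epsilon$ and $\delta$, such that for all $\phi$ and $M$,

$$\frac{C_1H}{\log(eM/H)}\le\nu_\phi(M)\le C_2H.$$

The lower bound also holds for improper rules. The upper bound uses a randomized rule.

*Proof:* We begin with the lower bound. Since $\nu_\phi(M)\ge1$, we may assume that $H$ is large in terms of $\epsilon$ and $\delta$. Put

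$$\beta=\tfrac12-\epsilon,\qquad\eta=\sqrt{H/(2M)},\qquad s=\lfloor\eta M/8\rfloor,\qquad K=\lfloor e^{\beta^2H/32}\rfloor.$$

Then $s\ge\eta M/16$ and $s\ge\eta s\ge H/32$. The definition of $H$ gives $\log\phi(\eta)\ge H/2$, so $K\le\phi(\eta)$.

Choose independent, uniformly random $s$-element sets $c_1,\dots,c_K\subset\mathscr X$. Let $P_i$ be the equal mixture of the uniform laws on $c_i$ and on its complement. For $i\ne j$,

$$\Pr\{|c_i\cap c_j|\ge\eta s\}\le(e/8)^{\eta s}\le e^{-H/32}.$$

So, with probability greater than $1/2$, all intersections are smaller than $\eta s$, and then $P_i(c_j)<\eta$ for $j\ne i$. In that case the pair $(\{c_i\},\{P_i\})$ obeys $\phi$. Under $P_i$, the centers $c_i$ and $\varnothing$ suffice for $t\ge\eta$, and $K$ centers suffice for $t<\eta$.

Say that $h\subset\mathscr X$ *serves* $i$ if $d_{P_i}(c_i,h)\le\epsilon$. We have

$$d_{P_i}(c_i,h)=\frac12-\frac{M}{2(M-s)}\Big(\frac{|h\cap c_i|}s-\frac{|h|}M\Big),$$

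so a fixed $h$ serves $i$ with probability at most $e^{-2\beta^2s}$. Put $\ell=\lceil M/(\beta^2s)\rceil$. The probability that some $h$ serves $\ell$ indices is at most

$$2^MK^\ell e^{-2\beta^2s\ell}\le(2/e)^M<1/2.$$

Fix sets for which the pair obeys $\phi$ and no $h$ serves $\ell$ indices.

There are $(2M)^n$ labeled samples. Each has probability at most $(2s)^{-n}$ under each $(P_i,c_i)$. The success probability of any rule, averaged over $i$, is therefore at most

$$\frac\ell K\Big(\frac Ms\Big)^n\le\frac2{\beta^2K}\Big(\frac Ms\Big)^{n+1}.$$

Since $\log(M/s)\le\log(16/\eta)\le4\log(eM/H)$, the lower bound follows.

For the upper bound, let $(\mathscr C,\mathscr P)$ obey $\phi$, and now put

$$\gamma=\epsilon\delta/30,\qquad\eta=\sqrt{8H/M},\qquad\tau=\gamma^2/(\eta M),\qquad n=\lceil8H/\gamma^4\rceil.$$

If $\eta>\gamma$, then $\log|\mathscr C|\le M<8H/\gamma^2$, and any consistent rule will do. Assume $\eta\le\gamma$. The definition of $H$ gives $\log\phi(\eta/2)\le H$. For each $P$, a maximal $\eta$-separated subset of $\mathscr C$ provides a map $\pi_P:\mathscr C\to\mathscr C$ with at most $e^H$ values and with $d_P(c,\pi_Pc)<\eta$.

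Call $x$ *heavy* for $P$ if $P(\{x\})>\tau$, and *light* otherwise. Suppose for the moment that each observation $Z_i$ contains $X_i$, its label, and a flag telling whether $X_i$ is heavy. Give $\theta=(P,c)$ any finitely supported prior. Draw $\theta'=(P',c')$ from the posterior given $Z_1,\dots,Z_n$, and put $\Delta=c'\triangle\pi_Pc'$. Then $P(\Delta)<\eta$. We claim that, although $\Delta$ depends on the sample,

$$\mathbb E\,\hat P_n(\Delta)\le5\gamma.\tag{14}$$

The set $\Delta$ contains at most $\eta/\tau$ heavy points. Also $\mathbb E\sum_x(\hat P_n(\{x\})-P(\{x\}))^2\le1/n$. By the Cauchy–Schwarz inequality, the heavy points contribute at most $\eta+\sqrt{\eta/(\tau n)}\le2\gamma$ to (14).

By symmetry, the light points contribute $\Pr\{X_n\in\Delta,\ X_n\text{ light}\}$. Condition on $Z_1,\dots,Z_{n-1}$, and let $Q$ be the resulting posterior. Let $f_\theta$ be the probability function of one observation, and put $\bar f=\sum_\theta Q(\theta)f_\theta$. The conditional law of $(\theta,\theta',Z_n)$ is

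$$Q(\theta)\,Q(\theta')\,f_\theta(z)\,\frac{f_{\theta'}(z)}{\bar f(z)}.$$

There are $2M$ values of $z$ flagged light. Those with $\bar f(z)\le\gamma/M$ have total probability at most $2\gamma$. For the others, the flag ensures that $f_{\theta'}(z)\le\tau$, so the last factor is at most $\tau M/\gamma$. For fixed $\theta$ and $\theta'$, the sum of $f_\theta(z)$ over observations whose point lies in $\Delta$ is less than $\eta$. The light points thus contribute at most $2\gamma+\eta\tau M/\gamma=3\gamma$, and (14) follows.

The concepts $c$ and $c'$ agree on the sample, so $\hat P_n(c\triangle\pi_Pc')=\hat P_n(\Delta)$. Given $\theta$, the largest deviation $|\hat P_n-P|$ over the sets $c\triangle\pi_Pb$, $b\in\mathscr C$, has mean at most

$$\sqrt{\log(2e^H)/(2n)}\le\gamma.\tag{15}$$

Hence $\mathbb E\,d_P(c,c')\le5\gamma+\gamma+\eta\le7\gamma$.

This holds for every finitely supported prior, and there are only finitely many deterministic rules. By the minimax theorem and compactness of the set of their mixtures, one randomized rule has expected error at most $7\gamma$ for every $(P,c)$.

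It remains to remove the flags. Run this rule on all $2^n$ flag vectors. By Markov's inequality for the correct vector, one of the resulting concepts has error at most $\epsilon/2$, except with probability at most $14\gamma/\epsilon<\delta/2$. Return the candidate with the fewest errors on $\lceil8\epsilon^{-2}(n\log2+\log(4/\delta))\rceil$ fresh examples. With probability at least $1-\delta/2$, all the empirical errors are within $\epsilon/4$ of the true ones. The rule is therefore PAC, and it uses at most $C_2H$ examples. □

*Remark 1:* In contrast with (2), a consistent rule need not attain the bound of Theorem 3. Following a similar example in [15], let $P$ be uniform, and let $\mathscr C$ consist of $\mathscr X$ and all sets of at most $k=\lfloor\frac12\sqrt{M/\log M}\rfloor$ points. The covering number is at most 2 for $t>k/M$, and $|\mathscr C|\le2^{M/k}$ for large $M$. So the pair obeys $2^{1/t}$. Yet with target $\mathscr X$ and $k$ samples, a consistent rule may return just the sample points.

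*Remark 2:* We have not determined the logarithmic factor in Theorem 3. For $\phi(t)=2^{1/t}$, one may take $\eta=(M\log M)^{-1/3}$ and $n$ a large multiple of $M\eta^2$, and use Theorem 2 in place of (15). This places the order of $\nu_\phi(M)$ between $M^{1/3}/\log M$ and $M^{1/3}/(\log M)^{2/3}$.

## References

[1] L. G. Valiant, "A theory of the learnable," *Commun. ACM*, vol. 27, no. 11, pp. 1134–1142, 1984.

[2] G. M. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theor. Comput. Sci.*, vol. 86, pp. 377–389, 1991.

[3] R. M. Dudley, S. R. Kulkarni, T. Richardson, and O. Zeitouni, "A metric entropy bound is not sufficient for learnability," *IEEE Trans. Inform. Theory*, vol. 40, no. 3, pp. 883–885, 1994.

[4] S. R. Kulkarni and M. Vidyasagar, "Learning decision rules for pattern classification under a family of probability measures," *IEEE Trans. Inform. Theory*, vol. 43, no. 1, pp. 154–166, 1997.

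[5] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Do PAC-learners learn the marginal distribution?" in *Proc. ALT*, 2025.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Occam's razor," *Inform. Process. Lett.*, vol. 24, pp. 377–380, 1987.

[7] M. Darnstädt, H. U. Simon, and B. Szörényi, "Unlabeled data does provably help," in *Proc. STACS*, 2013.

[8] A. Golovnev, D. Pál, and B. Szörényi, "The information-theoretic value of unlabeled data in semi-supervised learning," in *Proc. ICML*, 2019, pp. 2328–2336.

[9] M. Blanchard, D. Cohen, and A. Kontorovich, "Correlated binomial process," in *Proc. COLT*, 2024.

[10] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, vol. 6, pp. 899–929, 1978.

[11] D. Haussler, M. Kearns, and R. E. Schapire, "Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension," *Mach. Learn.*, vol. 14, pp. 83–113, 1994.

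[12] M. Darnstädt and H. U. Simon, "Smart PAC-learners," *Theor. Comput. Sci.*, vol. 412, 2011.

[13] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," in *Proc. COLT*, 2022.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[15] S. Dughmi and A. F. Pour, "Relatively smart: A new approach for instance-optimal learning," arXiv:2603.01346, 2026.
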